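# The limits of independent initialisation for deep signal propagation in noisy finite-precision networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory predicts that noise makes a network with Gaussian weights forget its input exponentially fast in depth. We determine how much better any other weight distribution or activation function can do. We consider networks of width $n$ and depth $L$ whose activations are stored in a fixed finite number format, whose layers are sampled independently, and whose neurons are exchangeable. Signal is measured by the mutual information between input and output, given the weights.

Under additive noise of full support, this information decays exponentially for every such initialisation, down to $O(\ln n)$. Under multiplicative noise, such as dropout with retention probability $p$, the optimum over all layer maps is instead $n\exp(-\sqrt{2L\ln(1/p)})$. This holds up to a factor polynomial in $L$, for large $n$, as long as the expression exceeds $(\ln n)^4$. The greatest depth to which $n^\beta$ nats can be carried, for $0<\beta<1$, is therefore $(1+o(1))(1-\beta)^2(\ln n)^2/(2\ln(1/p))$.

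An ordinary ReLU network with dropout and sparse i.i.d. weights, tuned to its depth and given sparse inputs, attains the same stretched exponential up to a constant in the exponent, to depths of order $(\ln n)^2$. Finally, we show that a dropout network can exceed our upper bound only through dependence between its layers, at a cost of $(1-p)/p$ nats of dependence per additional nat of signal.

## 1 Introduction

A deep network can only make use of information that reaches its last layer. Poole et al. (2016) and Schoenholz et al. (2017) developed a mean field theory of this requirement for wide networks with Gaussian weights. The latter observed that dropout removes the critical point at which correlations between inputs travel arbitrarily deep.

Pretorius et al. (2018) extended the theory to general noise and searched for critical initialisations of noisy ReLU networks. They found a variance-preserving initialisation for multiplicative noise and none for additive noise. Even under their initialisation, correlations converge exponentially, on a depth scale that shrinks as the noise grows. Later work examined the practical consequences (Pretorius et al., 2019) and the scheduling of dropout across layers (Fernandez Sarmiento, 2026).

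These analyses take the weights to be Gaussian. They leave open whether the loss of signal is caused by the noise itself or by that choice. Bounds valid for arbitrary weights, in the tradition of Evans and Schulman (1999), do not settle the matter. For example, Zhou et al. (2021) obtain a contraction factor of $1-e^{-\Theta(n)}$ per layer of width $n$. Such bounds must be weak at moderate depths, because arbitrary layers can cooperate to correct errors.

The usual initialisations do not produce cooperating layers. They sample the layers independently and treat the neurons of a layer symmetrically. In this paper we keep only these two properties, assume finite-precision activations, and address three questions.

The first is whether any such initialisation escapes exponential decay. For additive noise of full support we prove that none does. For multiplicative noise some do, and the best possible decay is $\exp(-\sqrt{2L\ln(1/p)})$, where $p$ is the largest probability that a value is not sent to zero. The upper bound covers all weight distributions and activation functions. The matching construction uses general layer maps. The attainable depth is thus of order $(\ln n)^2$, whereas exponential decay would give $\ln n$.

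The second is whether an ordinary rectifier network can reach this depth. We show that it can, for sparse inputs. It suffices to draw each weight independently from $\{0,1\}$, with a mean number of connections per neuron slightly above $1/p$.

The third is what a network needs in order to go deeper still. Our upper bounds extend to dependent layers, and hence to trained networks, with one extra term. This term is the mutual information between the activations of a layer and the parameters of the later layers. For dropout, its coefficient is optimal.

The idea behind the proofs is that an independently sampled layer resembles an *oblivious relay*, which does not know the codebook of its sender. For one such relay, the capacity is given by the information bottleneck function of Tishby et al. (1999) and is achieved by compress-and-forward coding (Sanderovich et al., 2008; Aguerri et al., 2019). We prove a finite-width version of the converse for exchangeable and for dependent layers, and solve the resulting recursion in depth. Polyanskiy and Wu (2016) iterated nonlinear data processing inequalities in a different setting, that of power-constrained channels.

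Sparse random layered networks have been studied as carriers of a firing rate (Cayco-Gajic and Shea-Brown, 2013) or of a single bit (Makur et al., 2020). There the signal is the *number* of active neurons. In our sparse construction it is their *positions*, which can hold polynomially many bits.

## 2 Noisy information propagation

Let $\mathcal A\subset\mathbb R$ be a number format with $q\ge2$ values, one of which is $0$. Given an input $x^0$, the network computes

$$
x^l=G^l(z^{l-1})\in\mathcal A^n,\qquad z^l_i\sim K(\cdot\mid x^l_i),\qquad l=1,\dots,L,\tag{1}
$$

with $z^0=x^0$. The noise kernel $K$ on $\mathcal A$ acts independently on every neuron. The layers $G^l$ are random maps, and the input is independent of the layers and the noise. The main example is $G^l(z)=\phi(W^lz+\mathbf b^l)$, rounded to $\mathcal A$, but we allow any map.

We call an initialisation **independent** if $G^1,\dots,G^L$ are independent and, for every fixed $z$, the coordinates of $G^l(z)$ are exchangeable. This includes i.i.d. weights of any law, whether Gaussian, sparse, heavy-tailed or of non-zero mean, as well as Haar orthogonal weights. It allows i.i.d. biases, any activation function and layer normalisation. The laws may depend on $l$, $n$ and $L$.

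We measure the signal by

$$
I_L=I(x^0;z^L\mid G^1,\dots,G^L),
$$

in nats. This is the information available to a decoder that knows all the parameters, so an upper bound on $I_L$ applies to every readout.

We distinguish two types of noise.

* The noise is of **additive type** if, for some $\alpha\in(0,1)$, we have $K(z\mid x)\ge\alpha K(z\mid x')$ for all $x,x',z$. In this case we set $p=1-\alpha$. Adding Gaussian or Laplace noise and rounding to the nearest element of $\mathcal A$ gives such a kernel.
* The noise is of **multiplicative type** if $K(0\mid0)=1$ and $p:=\max_x\,(1-K(0\mid x))$ lies in $(0,1)$. Multiplying by Gaussian, Laplace or Poisson noise and rounding gives such a kernel. So does dropout, for which $p$ is the retention probability. We absorb the usual dropout factor $1/p$ into the next layer.

Throughout, $\kappa=\ln(1/p)$, and $c,C$ denote positive constants that depend only on $p$ and may change between occurrences.

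We also allow dependent layers, provided each $x^l$ is exchangeable when averaged over the input, the layers and the noise. Any network can be put in this form by relabelling each hidden layer uniformly at random, which leaves $I_L$ unchanged. Writing $G^{>l}=(G^{l+1},\dots,G^L)$, we define the **co-adaptation** $A$ of such a network, and a floor $\Delta$, by

$$
A=\max_{1\le l\le L} I(x^l;G^{>l}),\qquad \Delta=\frac{q\ln(n+1)+pA}{1-p}.\tag{2}
$$

An independent initialisation has $A=0$. The term $q\ln(n+1)$ accounts for the histogram of a layer, which can be read without knowing how its neurons are labelled (compare Makur, 2020).

To analyse (1), we work backwards from the output and condition only on the later layers. Let

$$
J_l=I(x^l;z^L\mid G^{>l})\quad(1\le l\le L),\qquad J_{L+1}=n\ln q,\qquad t_l=\frac{J_l-\Delta}{n}.
$$

The next result reduces the whole network to a single neuron (see Section A in the supplementary material).

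**Proposition 1.** *Let $K$ be of either type, and let each $x^l$ be exchangeable. Suppose $a,b\ge0$ satisfy*

$$
I(X;V)\le a\,I(Z;V\mid X)+b\tag{3}
$$

*for every finite Markov chain $X\to Z\to V$ with $X\in\mathcal A$ and $Z\sim K(\cdot\mid X)$. Then $I_L\le nt_1+\Delta$, we have $t_1\le\dots\le t_{L+1}\le\ln q$, and*

$$
t_l\le a\,(t_{l+1}-t_l)+b\qquad(1\le l\le L).\tag{4}
$$

Inequality (3) says that an observer who learns about a neuron's value must also learn about its noise. The output holds at most $n\ln q$ nats, and the noise of every layer uses up part of this amount.

## 3 Optimal initialisation for noisy networks

For additive noise, (3) holds with $b=0$, and no independent initialisation avoids exponential decay (see Section B.1 in the supplementary material).

**Theorem 1.** *For noise of additive type and every network with exchangeable $x^l$,*

$$
I_L\le(1-\alpha)^L\,n\ln q+\Delta .
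$$

*For an independent initialisation, $\Delta=q\ln(n+1)/\alpha$.*

Multiplicative noise differs because it never activates a silent neuron. Suppose a fraction $e^{-u}$ of the neurons is active. Learning that a given neuron is active after the noise then reveals about $u$ nats of signal and only $\kappa$ nats of noise. We prove that this ratio is essentially the best possible: (3) holds with $a=u/\kappa+C$ and $b=qe^{-u}$, for every $u\ge0$. A sparser layer loses a smaller fraction of its information, but holds less. Balancing the two effects gives our main result (see Sections B.2–B.4 in the supplementary material).

**Theorem 2.** *Let the noise be of multiplicative type.*

*(a) Every network with exchangeable $x^l$ satisfies*

$$
I_L\le q\,(2L)^{C}\,n\,e^{-\sqrt{2\kappa L}}+\Delta .
$$

*For an independent initialisation, $\Delta=q\ln(n+1)/(1-p)$.*

*(b) If $n\ge n_0(p)$ and $ne^{-\sqrt{2\kappa L}}\ge(\ln n)^4$, there are an input distribution and an independent initialisation, with general layer maps and two activation values, for which*

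$$
I_L\ge c\,n\,e^{-\sqrt{2\kappa L}} .
$$

For $\beta\in(0,1)$, let $L_\beta(n)$ be the largest depth at which some independent initialisation and some input achieve $I_L\ge n^\beta$. Solving the bounds for $L$, with $\mathcal A$ and $K$ fixed and $n\to\infty$, gives Table 1. For dropout, the last row also holds when $q=n^{o(1)}$, because the constants do not depend on $q$.

**Table 1: Depth limits over all independent initialisations.**

| Noise (after rounding) | Decay of $I_L/n$ above the floor | $L_\beta(n)$ |
|---|---|---|
| Additive: Gaussian, Laplace | $O((1-\alpha)^L)$ | $O(\ln n)$ |
| Multiplicative: Gaussian, Laplace, Poisson, dropout | $\exp\big(-\sqrt{2L\ln(1/p)}+O(\ln 2L)\big)$ at the optimum | $(1+o(1))\dfrac{(1-\beta)^2(\ln n)^2}{2\ln(1/p)}$ |

Theorem 2(a) also constrains trained networks. Recall that rescaled dropout noise has second moment $\mu_2=1/p$. Substituting (2) and rearranging gives the following.

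**Corollary 1.** *Every dropout network with exchangeable $x^l$ satisfies*

$$
A\ge(\mu_2-1)\Big(I_L-q(2L)^Cne^{-\sqrt{2\kappa L}}\Big)-\mu_2\,q\ln(n+1).
$$

For $q\ge3$ and general layer maps, the coefficient $\mu_2-1$ cannot be increased. A term of order $q$ in the floor is also unavoidable. Both examples are given in Section B.5 of the supplementary material.

## 4 Sparse initialisation for rectifier networks

The layers in Theorem 2(b) are large lookup tables. We now show that an ordinary ReLU network has the same behaviour, with a larger constant in the exponent. Let

$$
x^l=\phi(W^lz^{l-1}),\qquad W^l_{ij}\ \text{i.i.d. Bernoulli}(d/n),\qquad d=\frac{1+L^{-1/2}}{p},\tag{5}
$$

with dropout after every hidden layer and no biases. The activation is either the ReLU or the clipped ReLU $\min\{1,\max\{0,\cdot\}\}$. The two give the same sets of non-zero neurons. With clipping, the network is of the form (1) with $q=2$.

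**Theorem 3.** *For every $p\in(0,1)$ there are $c,C,L_0>0$ with the following property. Let $L_0\le L\le c(\ln n)^2$, and let $x^0\in\{0,1\}^n$ have i.i.d. Bernoulli$(\rho)$ coordinates with $\rho=e^{-C\sqrt L}$. Then the network (5) satisfies*

$$
I_L\ge\frac{n\,e^{-C\sqrt L}}{500L}.
$$

*A polynomial-time decoder extracts this much information from the weights and the support of $z^L$.*

The proof is in Section C of the supplementary material. The entropy of the input is $O(n\rho\sqrt L)$, so a fraction of order at least $L^{-3/2}$ of it reaches the output. By Theorem 2(a), no independent initialisation at fixed precision improves on the order $\sqrt L$ of the exponent.

The value $d=\mu_2$ is the critical point for the spread of activity. Just above it, each active input starts a branching process whose surviving lines split about every $\sqrt L$ layers. When activity is sparse, the decoder can work back from split to split without accumulating false candidates. The active set grows in expectation by a factor of at most $e^{\sqrt L}$, so it stays sparse.

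Pretorius et al. (2018) suggested, for the sake of gradients, widening each layer by a factor of $\mu_2$. In (5) the width is constant, and the factor $\mu_2$ appears instead in the number of neurons that each retained active neuron excites.

## 5 Discussion

For finite-precision networks, the distinction between additive and multiplicative noise holds across all independent initialisations. Additive noise always causes exponential loss of information, down to the histogram floor. Multiplicative noise permits a stretched exponential and nothing slower. The quantity that governs this limit is the probability of sending a value to zero, whereas in mean field theory it is the second moment of the noise. For dropout, each determines the other.

Dropout was introduced to discourage co-adaptation between units (Srivastava et al., 2014). Corollary 1 shows that at large depth it makes co-adaptation between layers necessary, in proportion to the information transmitted.

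The results have several limitations. The upper bounds are informative only when $q\ln n$ is small compared with $n$, so they say nothing about 32-bit activations at practical widths. They do not cover skip connections that bypass the noise. The lower bounds concern information available to a decoder, and we make no claim that gradient descent can use it. The sparse initialisation depends on $L$ and needs sparse inputs. We also do not know whether layers of the form $\phi(Wz+\mathbf b)$ can attain the exact constant $\sqrt{2\ln(1/p)}$.

---

# Supplementary Material

## A Information propagation in noise regularised networks

This section proves Proposition 1.

Both types of noise factor through an erasure. That is, there is a distribution $\nu$ with $K(\cdot\mid x)\ge(1-p)\nu$ for all $x$. We take $\nu=K(\cdot\mid0)$ in both cases. Thus $Z_i$ can be generated from a variable $E_i$ that equals $X_i$ with probability $p$ and an erasure symbol otherwise, where the erasures are independent of each other and of $X$.

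### A.1 A single layer

Let $X\in\mathcal A^n$ have any law, let $Z$ be its noisy version, and let $X\to Z\to V$ be a finite Markov chain. Define

$$
f(r)=\mathbb E_S\,H(X_S),
$$

where $S$ contains each index independently with probability $r$.

**Lemma 1.** *If (3) holds, then*

$$
I(X;V)\le a\,\big[I(Z;V)-I(X;V)\big]+nb+\frac{f(p)-pf(1)}{1-p}.
$$

*Proof.* We use the hybrid conditioning $B_i=(Z_{<i},X_{>i})$ familiar from Csiszár and Körner (1978). By the chain rule,

$$
I(X;V)=\sum_iI(X_i;V\mid X_{>i})\le\sum_iI(X_i;V\mid B_i)+\sum_iI(X_i;Z_{<i}\mid X_{>i}).\tag{6}
$$

Given $B_i$, the channel from $X_i$ to $Z_i$ is still $K$. The law of $V$ given $(X,Z_{\le i})$ depends only on $(Z_i,B_i)$, since $Z_{>i}$ is generated from $X_{>i}$. Hence $X_i\to Z_i\to V$ is Markov given $B_i$, and (3) yields

$$
I(X_i;V\mid B_i)\le a\,I(Z_i;V\mid X_i,B_i)+b.
$$

We have $H(Z_i\mid X_i,B_i)=H(Z_i\mid X,Z_{<i})$, and conditioning reduces entropy. Therefore

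$$
\sum_iI(Z_i;V\mid X_i,B_i)\le\sum_iI(Z_i;V\mid X,Z_{<i})=I(Z;V\mid X)=I(Z;V)-I(X;V).
$$

This bounds the first sum on the right of (6). By data processing, the second is at most

$$
\sum_iI(X_i;E_{<i}\mid X_{>i})=H(X)-\sum_iH(X_i\mid X_{>i},E_{<i}).\tag{7}
$$

These bounds hold for every ordering of the coordinates. We average over the ordering given by i.i.d. uniform times $\tau_i\in[0,1]$. Given $\tau_i=\tau$, the conditioning in (7) reveals each other coordinate independently with probability $1-(1-p)\tau$. Differentiating the polynomial $f$ gives

$$
f'(r)=\sum_i\mathbb E_S\,H(X_i\mid X_{S\setminus\{i\}}),
$$

as in the area theorem of Ashikhmin et al. (2004). The average of (7) is thus

$$
f(1)-\int_0^1f'\big(1-(1-p)\tau\big)\,d\tau=f(1)-\frac{f(1)-f(p)}{1-p}=\frac{f(p)-pf(1)}{1-p}.\qquad\square
$$

### A.2 Redundancy of an exchangeable layer

**Lemma 2.** *Let $X\in\mathcal A^n$ be exchangeable and jointly distributed with a variable $G$. Put $f_G(r)=\mathbb E_SH(X_S\mid G)$. Then*

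$$
f_G(p)-pf_G(1)\le q\ln(n+1)+p\,I(X;G).
$$

*Proof.* Since $f_G(p)\le f(p)$ and $f_G(1)=H(X)-I(X;G)$, it suffices to show that $f(p)-pH(X)\le\ell$, where $\ell=q\ln(n+1)$.

Let $T$ be the empirical distribution of the coordinates of $X$, so that $H(T)\le\ell$. Given $T$, each coordinate has law $T$, and $X$ is uniform on its type class. The class of a type $P$ has at least $e^{nH(P)-\ell}$ elements (Cover and Thomas, 2006, Theorem 11.1.3). Consequently

$$
H(X)\ge H(T)+nH(X_1\mid T)-\ell .
$$

Subadditivity gives $f(p)\le H(T)+pnH(X_1\mid T)$. Subtracting, we obtain $f(p)-pH(X)\le(1-p)H(T)+p\ell\le\ell$. $\square$

### A.3 The recursion in depth

Given $G^{>l}$, the chain $x^l\to z^l\to z^L$ is Markov. This needs only the independence of the noise, and holds for dependent layers too. Put $J'_l=I(z^l;z^L\mid G^{>l})$, so that $J_l'\ge J_l$. We apply Lemma 1 for each value of $G^{>l}$, average, and use Lemma 2. This gives

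$$
J_l\le a\,(J_l'-J_l)+nb+\Delta .
$$

For $l<L$, the output is generated from $x^{l+1}$, $G^{>l+1}$ and fresh noise. Hence

$$
J_l'\le I(z^l,G^{l+1};z^L\mid G^{>l+1})\le I(x^{l+1};z^L\mid G^{>l+1})=J_{l+1}.
$$

The same argument with $l=0$ gives $I_L\le J_1$. Finally, $J_L'=H(z^L)\le J_{L+1}$. Together these inequalities prove Proposition 1. $\square$

## B Additive and multiplicative noise

### B.1 Additive noise

Let $X$ have law $\mu$. Bayes' rule gives $\mathbb P(X=x\mid Z=z)\ge\alpha\mu(x)$. We can therefore generate $X$ from $Z$ using an independent coin which, with probability $\alpha$, ignores $Z$ and samples afresh from $\mu$. Revealing the coin shows that

$$
I(X;V)\le(1-\alpha)I(Z;V)=(1-\alpha)\big[I(X;V)+I(Z;V\mid X)\big].
$$

Thus (3) holds with $a=(1-\alpha)/\alpha$ and $b=0$. The recursion (4) becomes $t_l\le(1-\alpha)t_{l+1}$, which proves Theorem 1. $\square$

### B.2 A single neuron under multiplicative noise

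**Lemma 3.** *For noise of multiplicative type, (3) holds with $a=u/\kappa+C$ and $b=qe^{-u}$, for every $u\ge0$.*

*Proof.* Since $X\to E\to Z\to V$ is Markov, $I(E;V\mid X)\le I(Z;V\mid X)$. It suffices to prove (3) with $E$ in place of $Z$.

Let $X$ have law $\mu$, and let $x$ range over its support. Let $Q_x$ be the law of $V$ given $E=x$, and $Q$ its law given an erasure. The law of $V$ given $X=x$ is $P_x=pQ_x+(1-p)Q$. Suppressing the argument $v$,

$$
I(E;V\mid X)=\sum_x\mu(x)\sum_vj_x,\qquad j_x=pQ_x\ln\frac{Q_x}{P_x}+(1-p)Q\ln\frac Q{P_x}.
$$

For any non-negative function $R$ of $v$,

$$
I(X;V)\le\sum_x\mu(x)\sum_v\Big[P_x\ln\frac{P_x}R-P_x+R\Big].
$$

Indeed, the difference between the two sides is $\sum_v[P\ln(P/R)-P+R]\ge0$, where $P$ is the law of $V$.

Choose $R=Q+e^{-u}\sum_xP_x$. Then $P_x/R\le\min\{P_x/Q,e^u\}$ and $\sum_v(R-Q)\le qe^{-u}$. Hence

$$
I(X;V)\le qe^{-u}+\sum_x\mu(x)\sum_vg_x,\qquad g_x=P_x\min\Big\{\ln\frac{P_x}Q,\,u\Big\}-P_x+Q .
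$$

It remains to show that $g_x\le(u/\kappa+C)j_x$ at each $v$.

If $Q=0$, then $j_x=\kappa P_x$ and $g_x\le uP_x$, which suffices. Otherwise, by homogeneity we may take $Q=1$. Writing $s=P_x\ge1-p$, we have

$$
j(s)=(s-1+p)\ln\frac{s-1+p}p-s\ln s,\qquad j(1)=j'(1)=0,\qquad j''(s)=\frac{1-p}{s(s-1+p)}.
$$

As $s\to\infty$, $j(s)=\kappa s-(1-p)\ln s+O(1)$. Fix $s_0=s_0(p)>1$ such that $j(s)\ge\kappa s-\ln s$ and $j(s)\ge(\ln s)^2$ for all $s\ge s_0$.

For $s\le s_0$, comparing second derivatives and integrating twice from $s=1$ gives

$$
g_x\le s\ln s-s+1\le\frac{s_0}{1-p}\,j(s).
$$

For $s>s_0$, we have $s\le(j(s)+\ln s)/\kappa$, and so

$$
g_x\le s\min\{\ln s,u\}\le\frac{u\,j(s)+(\ln s)^2}\kappa\le\frac{u+1}\kappa\,j(s).\qquad\square
$$

### B.3 The upper bound

We prove Theorem 2(a). If $t_1\le0$, then $I_L\le\Delta$ and we are done. Otherwise put $y_l=\ln(q/t_l)$. Since $t_l\le\ln q$, we have $y_l\ge1$.

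Apply (4) and Lemma 3 with $u=y_l+\ln(2y_l)$, for which $b=t_l/(2y_l)$. This gives $y_{l+1}\le y_l-\omega(y_l)$, where

$$
\omega(y)=\ln\Big(1+\frac{\kappa\,(1-1/(2y))}{y+\ln(2y)+C}\Big).
$$

For $y\ge1$, we have $c/y\le\omega(y)\le\kappa/y$ and $\omega(y)\ge\kappa/y-C\ln(2y)/y^2$. Because $y_{l+1}>0$, it follows that

$$
y_l^2-y_{l+1}^2\ge c
\qquad\text{and}\qquad
y_l^2-y_{l+1}^2\ge2y_l\,\omega(y_l)-\omega(y_l)^2\ge2\kappa-\frac{C\ln(2y_l)}{y_l}.
$$

The first inequality gives $y_l^2\ge1+c(L+1-l)$, and hence $\sum_{l\le L}\ln(2y_l)/y_l\le C\sqrt L\ln(2L)$. Summing the second then gives $y_1^2\ge2\kappa L-C\sqrt L\ln(2L)$. Therefore

$$
y_1\ge\sqrt{2\kappa L}-C\ln(2L).
$$

Since $I_L\le nqe^{-y_1}+\Delta$, the result follows. $\square$

### B.4 The matching initialisation

We prove Theorem 2(b) with a sparse compress-and-forward scheme. We use the values $0$ and $x_*$, where $K(0\mid x_*)=1-p$, and identify vectors with their supports. The noise then keeps each element of a set independently with probability $p$.

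*Parameters.* Put

$$
\theta=\frac p{4\sqrt L},\qquad\kappa_1=-\ln(p-2\theta),\qquad\kappa_2=\kappa_1+3\theta\le\kappa+\frac2{\sqrt L}.
$$

For $1\le l\le L$, put

$$
u_l=1+\sqrt{2\kappa_2(L-l)},\qquad m_l=ne^{-u_l},\qquad k_l=\lceil\theta m_l\rceil,\qquad M_l=\big\lceil e^{(u_l+\kappa_1+\theta)k_l}\big\rceil,
$$

and let $M_0=\lceil e^{u_1k_1/2}\rceil$. Then

$$
m_l\ge m_1\ge cne^{-\sqrt{2\kappa L}}\ge c(\ln n)^4.
$$

The hypothesis also gives $L\le(\ln n)^2/(2\kappa)$. Hence, for large $n$, we have $\theta^2m_1\ge c(\ln n)^2$ and $u_l\le\ln n$.

For $l<L$,

$$
\ln\frac{u_{l+1}m_{l+1}}{u_lm_l}=\int_{u_{l+1}}^{u_l}\frac{u-1}u\,du\ge\frac{(u_l-1)^2-(u_{l+1}-1)^2}{2u_l}=\frac{\kappa_2}{u_l},
$$

and consequently

$$
u_{l+1}m_{l+1}\ge(u_l+\kappa_2)\,m_l.\tag{8}
$$

*The layers.* The input is a uniform index $j_0\in\{1,\dots,M_0\}$. Layer $l$ holds $M_{l-1}$ codewords. Each is a random set containing every neuron independently with probability $e^{-u_l}$. For $l\ge2$, the layer also holds $M_{l-1}$ templates, each a uniformly random set of $k_{l-1}$ neurons. All codewords and templates are independent.

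For $l\ge2$, let $j_{l-1}$ be the index of the first template contained in $z^{l-1}$, or $1$ if there is none. Layer $l$ outputs its codeword number $j_{l-1}$. For every fixed argument the output has i.i.d. coordinates, so this is an independent initialisation.

*The decoder.* For $l<L$, let $T_l$ be template number $j_l$ of layer $l+1$. Let $T_L$ consist of the first $k_L$ elements of $z^L$, or of a fixed $k_L$-set if $z^L$ is too small. Suppose that, for every $l$, we have $T_l\subseteq z^l$ and no codeword of layer $l$ other than number $j_{l-1}$ contains $T_l$. Since $z^l\subseteq x^l$, the set $T_l$ then determines $j_{l-1}$, and hence $T_{l-1}$ when $l\ge2$. Working backwards recovers $j_0$.

*The error probability.* Three things can go wrong at layer $l$.

First, $|z^l|$ may be less than $(p-\theta)m_l$. It is binomial with mean $pm_l$, so by the Chernoff bound this has probability at most $e^{-\theta^2m_l/2}$. Outside this event, $|z^l|\ge k_l$.

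Second, for $l<L$, no template may fit. If $|z^l|\ge(p-\theta)m_l$, each template lies in $z^l$ with probability at least

$$
\Big(\frac{|z^l|-k_l+1}n\Big)^{k_l}\ge e^{-(u_l+\kappa_1)k_l}.
$$

The probability that none of the $M_l$ templates does is at most $\exp(-e^{\theta k_l})\le e^{-\theta^2m_l}$.

Third, an unused codeword may contain $T_l$. Given $j_{l-1}$, the unused codewords of layer $l$ are independent of $T_l$. This event therefore has probability at most $(M_{l-1}-1)e^{-u_lk_l}$. For $l=1$, this is at most $e^{-u_1k_1/2}\le e^{-\theta^2m_1/2}$. For $l\ge2$, (8) gives

$$
u_lk_l-(u_{l-1}+\kappa_1+\theta)k_{l-1}\ge2\theta^2m_{l-1}-(u_{l-1}+\kappa_1+\theta)\ge\theta^2m_1
$$

for large $n$, so the probability is at most $e^{-\theta^2m_1}$.

The total error probability is at most $3Le^{-\theta^2m_1/2}$, which is below $1/2$ for large $n$. Fano's inequality and the bound $\theta u_1\ge c$ now give

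$$
I_L\ge\tfrac12\ln M_0-\ln2\ge\tfrac14\theta u_1m_1-\ln2\ge c\,ne^{-\sqrt{2\kappa L}}.\qquad\square
$$

### B.5 Two examples concerning the floor

Both examples use dropout, with $n\to\infty$ and $L$ at most polynomial in $n$.

*The co-adaptation coefficient.* Fix $q\ge3$ and a small $\eta>0$. Draw $\lceil(q-1)^{(p-2\eta)n}\rceil$ codewords with i.i.d. uniform non-zero entries. The first layer encodes a uniform message. Every later layer outputs the first codeword, from the same codebook, that agrees with the non-zero entries of its argument. Each $x^l$ is exchangeable.

Except with probability $e^{-\Omega(n)}$ per layer, at least $(p-\eta)n$ entries are retained and only the correct codeword agrees with them. Hence $I_L\ge(p-2\eta-o(1))\,n\ln(q-1)$. Since $H(x^l\mid G^{>l})\ge H(x^l\mid G^1,\dots,G^L)\ge I_L$, we also have $A\le n\ln(q-1)-I_L$. Letting $n,L\to\infty$ and then $\eta\to0$ shows that the coefficient $(1-p)/p$ in Corollary 1 is optimal.

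*The dependence on precision.* Let $3\le q\le n/(\ln n)^2$ and $m=\lfloor(q-1)/2\rfloor$. A non-zero value can encode an address in $\{1,\dots,m\}$ together with one bit. The input is a uniform $m$-bit string. Each layer reads the bit at each address, writes $\lfloor n/m\rfloor$ copies of each address–bit pair, pads with zeros, and applies its own uniformly random permutation. This initialisation is independent. It transmits all $m$ bits except with probability at most $mL(1-p)^{\lfloor n/m\rfloor}=o(1)$.

## C Information propagation in sparse ReLU networks

This section proves Theorem 3.

### C.1 The graph and the decoder

Regard the neurons as the vertices of a directed graph with levels $0,\dots,L$, and the non-zero weights as its edges. Call a vertex *open* if dropout retains it. All input vertices are open. The weights are non-negative, so the support $Y$ of $z^L$ consists of the level-$L$ vertices reached from an active input along a path of open vertices.

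Assume $L\ge100$, and put

$$
\gamma=L^{-1/2},\qquad s=\lceil7/\gamma\rceil,\qquad r=4s\le32\sqrt L .
$$

Since $1\le d\le2/p$, we can choose $D=D(p)\ge1$ so that $\delta=e^{-D\sqrt L}$ satisfies

$$
81\,L\,r^4d^{2r}\sqrt{2\delta}\le\tfrac12\qquad\text{for all }L\ge100.\tag{9}
$$

We take $\rho=\delta^2e^{-\sqrt L}$ and assume $L\le(\ln n)^2/(9D^2)$, which is equivalent to $n\ge\delta^{-3}$. The constants in Theorem 3 are thus $C=2D+1$ and $c=1/(9D^2)$.

The decoder first *marks* the vertices of $Y$. It then visits levels $L-1,\dots,0$ in turn. It marks a vertex if two directed paths from it, with different first edges and lengths at most $r$, end at marked vertices. This rule uses only the graph and $Y$. It runs in polynomial time if we record each vertex's distance to the nearest marked vertex. The output is the set $\Lambda$ of marked input vertices.

### C.2 Few vertices are marked

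Let $y=\lceil\delta n\rceil\le2\delta n$.

**Lemma 4.** *With probability at least $1-4^{-y}$ over the graph, every starting set $Y$ with $|Y|\le y$ leads to fewer than $2y$ marked vertices outside level $L$.*

*Proof.* Marking is monotone in $Y$, so we may assume $|Y|=y$. Suppose at least $m=2y$ further vertices are marked. Order them by decreasing level, breaking ties by label, and let $v_1,\dots,v_m$ be the first $m$.

We build a subgraph $H$, starting from the vertex set $Y$. At step $i$ we add $v_i$. This vertex is new, because every vertex of $H$ other than $v_1,\dots,v_{i-1}$ has a strictly greater level. We then add the two paths of $v_i$, one after the other, stopping each when it first reaches a vertex already in $H$. Each path does reach $H$, since its marked endpoint lies in $Y\cup\{v_1,\dots,v_{i-1}\}$.

All the edges added are distinct. Indeed, each leaves a newly added vertex, and the two edges leaving $v_i$ differ. At all times, $H$ has at most $y+2rm\le3rm$ vertices.

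We now bound the expected number of such structures. There are at most $(en/y)^y$ choices of $Y$, and at most $(enL/m)^m$ choices of the set $\{v_1,\dots,v_m\}$, which determines its own order. A path of length $\ell$ from a given vertex has at most $n^{\ell-1}$ choices of interior vertices and $3rm$ choices of endpoint. Its edges are present with probability $(d/n)^\ell$. Summing over $\ell\le r$, each of the $2m$ paths contributes a factor of at most $3r^2md^r/n$. The expected number is therefore at most

$$
\Big(\frac{en}y\Big)^y\Big(\frac{enL}m\Big)^m\Big(\frac{3r^2md^r}n\Big)^{2m}
=\Big(18e^{3/2}L\,r^4d^{2r}\sqrt{y/n}\Big)^m\le2^{-m},
$$

where the last step uses (9). $\square$

### C.3 Active inputs are often marked

**Lemma 5.** *For $L\ge L_0(p)$ and every input vertex $i$, we have $\mathbb P(i\in\Lambda\mid x_i^0=1)\ge1/(500L)$.*

*Proof.* We look for a binary subtree in a branching process observed about every $s$ generations. Recursions for such subtrees were studied by Pakes and Dekking (1991). We need a quantitative version near criticality.

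*Moments and survival.* Let $N_k$ be the size of generation $k$ in a Galton–Watson process with offspring law $\mathrm{Bin}(n,(1+\gamma)/n)$. The offspring variance is at most $1+\gamma$, so the usual variance formula gives

$$
\mathbb EN_k=(1+\gamma)^k,\qquad\mathbb EN_k^2\le\frac{2(1+\gamma)^{2k}}\gamma.\tag{10}
$$

Let $w_k=\mathbb P(N_k>0)$ and $\zeta=(1+\gamma)w_k\le1.2$. Since $n\ge10$, the Bonferroni inequalities give

$$
w_{k+1}=1-(1-\zeta/n)^n\le\zeta-0.45\,\zeta^2+\zeta^3/6\le\zeta-\zeta^2/4.
$$

Hence $1/w_{k+1}\ge1/((1+\gamma)w_k)+1/4$. Iterating gives $1/w_k\ge\frac14\sum_{j<k}(1+\gamma)^{-j}$. In particular, $w_k\le4e\gamma\le11\gamma$ for $k\ge1/\gamma$.

*One block.* Let $k\ge s$. Select each member of generation $k$ independently with probability $h=\gamma/12$, and let $U$ be the number selected. Since $(1+\gamma)^s\ge264$, its mean $\lambda=h(1+\gamma)^k$ is at least $22\gamma$. Thus

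$$
\mathbb E[U\,\mathbf 1_{U\ge2}]\ge\lambda-w_k\ge\frac\lambda2,\qquad
\mathbb EU^2\le\lambda+\frac{2\lambda^2}\gamma\le\frac{3\lambda^2}\gamma .
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb P(U\ge2)\ge\gamma/12=h.\tag{11}
$$

*All blocks.* Choose levels $1=l_0<l_1<\dots<l_J=L$ with gaps in $[s,2s]$. This is possible because $L-1\ge s$. Call every individual at level $L$ *fertile*. For $j<J$, call an individual at level $l_j$ fertile if it has at least two fertile descendants at level $l_{j+1}$.

By (11), monotonicity and backward induction, an individual at any of these levels is fertile with probability at least $h$. The root therefore has at least two fertile children with probability at least

$$
\binom n2\Big(\frac hn\Big)^2\Big(1-\frac hn\Big)^{n-2}\ge\frac{h^2}3=\frac1{432L}.
$$

*Coupling with the network.* Realise the process as follows. For each label in $\{1,\dots,n\}$, an open individual has a child with that label with probability $d/n$. Each child is open with probability $p$, and all these choices are independent. Only open individuals reproduce, and $N_k$ counts them.

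This process can be coupled to agree with the exploration of open paths from vertex $i$, until two individuals of one generation, open or not, share a label. By (10), and because $n\ge e^{3\sqrt L}$, the probability of such a collision is at most

$$
\sum_{k<L}\frac{\mathbb EN_k^2}2\cdot\frac{d^2}n\le\frac{d^2L^{3/2}e^{2\sqrt L}}n\le d^2L^{3/2}e^{-\sqrt L}.
$$

For $L\ge L_0(p)$, with probability at least $1/(500L)$ there is no collision and the root has two fertile children. This event is independent of the input.

*Marking.* Suppose this event occurs and $x_i^0=1$. We claim that every fertile vertex has a marked descendant, possibly itself, at distance less than $2s$. Fertile vertices at level $L$ lie in $Y$, so the claim holds there.

For a fertile vertex at level $l_j$ with $j<J$, take two of its fertile descendants at level $l_{j+1}$, and let $v$ be their last common ancestor. By induction, $v$ has two paths to marked vertices, with different first edges and lengths less than $4s=r$. So $v$ is marked, and it lies at distance less than $2s$ from the fertile vertex. This proves the claim.

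Applying the claim to the two fertile children of the root shows that $i\in\Lambda$. $\square$

### C.4 Mutual information

Counting open paths gives $\mathbb E|Y|\le n\rho(1+\gamma)^L\le\delta^2n$. By Markov's inequality, $\mathbb P(|Y|>y)\le\delta$. Also $4^{-y}\le1/y\le\delta$. Lemma 4 therefore gives

$$
\mathbb E|\Lambda|\le2y+n(\delta+4^{-y})\le6\delta n .
$$

By symmetry, $\pi:=\mathbb P(i\in\Lambda)\le6\delta$ for every input vertex $i$. By Lemma 5, $\pi_1:=\mathbb P(i\in\Lambda\mid x_i^0=1)\ge1/(500L)$. After increasing $L_0$ if necessary, we have $\pi_1\ge e^2\pi$.

The coordinates of $x^0$ are independent of each other and of the weights, and $\Lambda$ is a function of the weights and $z^L$. Hence

$$
I_L\ge I(x^0;\Lambda)\ge\sum_iI(x_i^0;\mathbf 1_{i\in\Lambda})\ge n\rho\,D_{\mathrm{KL}}\big(\mathrm{Ber}(\pi_1)\,\|\,\mathrm{Ber}(\pi)\big)\ge n\rho\,\pi_1\Big(\ln\frac{\pi_1}\pi-1\Big)\ge\frac{n\rho}{500L}.
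$$

This proves Theorem 3. $\square$
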